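# The Limits of Linear Smoothing: Sharp Local Rates for Deep GCN Training with Pipelined Feature Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

PipeGCN hides communication in distributed graph training by combining fresh inner features with stale boundary features, and it smooths the stale values with a moving average. Existing guarantees do not determine how the cost of this staleness grows with depth, or how much of it smoothing can remove. We answer both questions for local convergence of constant-step training with square loss, near well-conditioned zero-loss solutions whose layers are non-expansive. With $L$ layers, vanilla training needs $O(L)$ iterations per constant-factor error reduction. On $K$ partitions, the worst-case cost of PipeGCN is $K^L$ for $K\le4$ and $(3-4/K)^{2L}$ for $K\ge4$, up to polynomial factors. Optimally tuned moving averages lower it to $(2K/(K+1))^{L/2}$. Among all finite-state linear time-invariant filters shared across nodes and layers, including extrapolating ones, the optimal cost for fixed $K$ is

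$$\exp\Big((1+o(1))\big(\tfrac{3\pi}{2}\arccos K^{-1/2}\big)^{2/3}L^{1/3}\Big),$$

attained by an explicit mixture of moving averages. The lower bounds use width-five GraphSAGE networks on which the vanilla cost is constant.

## 1 Introduction

Full-graph training of Graph Convolutional Networks (GCNs) requires partitions to exchange features and feature gradients at every layer. PipeGCN (Wan et al., 2022) overlaps this exchange with computation by consuming each message one iteration late. Its authors prove an $O(T^{-2/3})$ stationarity bound, compare it with the vanilla $O(T^{-1})$ bound, and find experimentally that averaging the stale messages improves convergence.

For ordinary delayed gradients, the stable learning rate shrinks only in proportion to the delay. Nothing in unsmoothed PipeGCN is more than $2(L-1)$ iterations old, so one might expect a polynomial penalty in depth, at least when no layer amplifies its input. We show that this expectation fails, and we determine how far better smoothing can go. Our results concern local convergence with a constant learning rate, in the model of Sec. 3.2.

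- We identify the bottleneck: *a non-expansive layer can become expansive when only part of its input is delayed*. We determine the exact exponential base of the slowdown for every partition count and decay rate (Theorem 3.1).
- We determine what tuning the moving averages achieves. Separate decay rates for features and gradients take a square root of the best common-rate cost, up to polynomial factors (Theorem 3.3).
- We show that *no shared linear time-invariant smoothing has polynomial cost*. The optimum is $\exp(\Theta(L^{1/3}))$, and we find the constant in the exponent (Theorem 3.4).
- We extend the lower bounds to graphs with small cuts. For plain GCNs whose layers expand by an arbitrarily small fixed amount, every such filter has exponential cost (Sec. 4).

## 2 Background and Related Works

**Graph Convolutional Networks.** We consider the layers

$$H^{(0)}=X,\qquad H^{(\ell)}=\sigma\big(H^{(\ell-1)}W_s^{(\ell)}+PH^{(\ell-1)}W_n^{(\ell)}\big)$$

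with a smooth activation $\sigma$. When $P$ is the mean aggregator, this is GraphSAGE (Hamilton et al., 2017), the model in the PipeGCN experiments. Omitting $W_s$ and using the normalized adjacency matrix gives the plain GCN (Kipf & Welling, 2017), the model in the PipeGCN proof. A partition splits $P$ into an inner part $P_{in}$ and a boundary part $P_{bd}$.

**GCNs with Stale Messages.** IGLU (Narayanan et al., 2022), DIGEST (Chai et al., 2022) and SAT (Bai et al., 2023) also give $O(T^{-2/3})$ bounds. Fey et al. (2021) bound historical-embedding errors using products of Lipschitz constants. SAT predicts stale embeddings with a learned model, and SNI-GNN (Yu et al., 2026) uses a linear trend. These analyses are upper bounds. We know of no earlier lower bound over smoothing methods for stale features.

**Delayed and Pipelined Optimization.** Arjevani et al. (2020) give tight rates for delayed gradient descent on quadratics. Yang et al. (2021) show that the stable step of their quadratic pipeline model is inversely proportional to the delay. Kosson et al. (2021) and Holanda & Cunha (2026) study weight prediction through characteristic polynomials. These works delay whole gradients or stages, whereas PipeGCN delays part of each layer. The resulting loss of cancellation resembles the one in chaotic relaxation (Chazan & Miranker, 1969).

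**Gain Margins.** Turning robust stability into an omitted-value problem for an analytic function is due to Tannenbaum (1980). Ugrinovskii et al. (2023) and Wu et al. (2024) apply this idea to first-order optimization. We borrow it, along with the classical averaging formula for the block diagonal of a matrix (see Bhatia et al., 1989).

## 3 The Proposed Lower-Bound Framework

**Overview.** We first exhibit the bottleneck in a small example and define the cost of a smoothing method. We then determine this cost for PipeGCN and for the best possible filter. All proofs are in Appendix A.

### 3.1 The Bottleneck in Mixing Fresh and Stale Features

Take the complete graph on $K$ nodes, with one node per partition. Let every layer after the first be the orthogonal map $\frac2K\mathbf1\mathbf1^\top-I$. This map preserves a signal that is equal at all nodes. If the signal alternates in sign between iterations, the stale terms arrive with the wrong sign, and the layer multiplies it by $-(3-4/K)$.

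The forward and backward passes each apply this factor $L-1$ times. For $K=L=4$, the loop gain is multiplied by $64$. Averaging suppresses this particular oscillation, but layers that rotate their channels amplify slower ones.

### 3.2 The Training Model

A **filter** is a real rational function $F(w)=\sum_{k\ge1}f_kw^k$ with $F(1)=1$ and no poles in $|w|\le1$. It replaces a boundary message $h_t$ by $\sum_kf_kh_{t-k}$. The coefficients may be negative. We implement it by a minimal linear recursion, whose state we call the buffer. The smoothing of Wan et al. is

$$E_\gamma(w)=\frac{(1-\gamma)w}{1-\gamma w},\qquad 0\le\gamma<1,$$

and $E_0(w)=w$ is unsmoothed PipeGCN.

A **scheme** $(\eta,F,B)$ applies $F$ to all hidden boundary features and $B$ to all boundary feature gradients. It updates all weights by gradient steps of constant size $\eta>0$. The input $X$ is available exactly. The loss is $\mathcal L(\theta)=\frac12\|y(\theta)\|^2$, where $y$ is the residual on the labeled nodes.

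At a zero-loss point $\theta^*$, let $J_\ell$ and $Q_\ell$ be the Jacobians of layer $\ell$ with respect to its input and its weights. Let $A=\partial y/\partial\theta$. We call the instance **non-expansive** if, in operator norm,

$$\|J_\ell\|\le1\ \ (\ell\ge2),\qquad \|Q_\ell\|\le1,\qquad AA^\top\succeq\tfrac14I.$$

The point $\theta^*$, together with steady-state buffers, is an equilibrium of every scheme. A scheme has **time constant** $\tau\ge1$ on the instance if there is a $C$ such that every run started at a sufficiently small distance $d$ from this equilibrium satisfies

$$\|y(\theta_t)\|\le Cd\,(1+1/\tau)^{-t}\qquad\text{for all }t.$$

Let $\tau(F,B)$ be the infimum of the time constants that a single learning rate achieves on all non-expansive instances with $K\ge2$ partitions and $L\ge4$ layers. Since $AA^\top\preceq LI$, vanilla training has time constant $O(L)$ on this class.

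### 3.3 Limits of PipeGCN's Convergence Guarantee

Put $\beta=1-1/K$ and

$$\Psi(a)=\begin{cases}1/(1-a),&a\le3/4,\\(4a-1)^2,&a\ge3/4.\end{cases}$$

**Theorem 3.1 (Cost of PipeGCN).** Let $\psi=\Psi(\beta/(1+\gamma))$. There are $c_\gamma>0$ and an absolute constant $C$ such that

$$c_\gamma L^{-2}\psi^L\le\tau(E_\gamma,E_\gamma)\le\frac{CL^2}{1-\gamma}\,\psi^L.$$

All lower bounds in this section use one family of *hard instances*: width-five GraphSAGE networks with tanh or linear activation. Vanilla training with $\eta=1$ has time constant $4$ on each of them. They also limit any improvement of the $O(T^{-2/3})$ guarantee to the vanilla rate.

**Corollary 3.2.** Suppose $(\eta,E_\gamma,E_\gamma)$ satisfies

$$\frac1T\sum_{t<T}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{M\mathcal L(\theta_0)}T$$

for all $T$, on every hard instance, from zero buffers and all $\theta_0$ near $\theta^*$. Then $M\ge c_\gamma L^{-2}\psi^L$.

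### 3.4 The Optimal Smoothing Method

We first allow the decay rates to depend on the depth.

**Theorem 3.3 (Tuned moving averages).** Up to factors polynomial in $L$,

$$\inf_\gamma\tau(E_\gamma,E_\gamma)=\Big(\frac{2}{2-\beta}\Big)^{L},\qquad \inf_{\gamma,\gamma'}\tau(E_\gamma,E_{\gamma'})=\Big(\frac{2}{2-\beta}\Big)^{L/2},$$

where $2/(2-\beta)=2K/(K+1)$.

Our main theorem optimizes over all filters.

**Theorem 3.4 (Optimal smoothing).** Fix $K$ and let $\zeta_0=\arcsin\sqrt\beta=\arccos K^{-1/2}$. As $L\to\infty$,

$$\log\inf_{F,B}\tau(F,B)=(1+o(1))\Big(\frac{3\pi\zeta_0}{2}\Big)^{2/3}L^{1/3}.$$

The upper bound is achieved with $F=B$ a convex combination of $O(L^{4/3})$ moving averages.

The exponent $1/3$ comes from a trade-off. A phase lag $\varepsilon$ lets a network amplify by about $e^{L\varepsilon^2}$. A causal filter can keep its lag below $\varepsilon$ only by spreading its response over about $e^{1/\varepsilon}$ iterations. The two costs balance at $\varepsilon\approx L^{-1/3}$.

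**Table 1:** Leading growth of the worst-case time constant, with rounded constants.

| Smoothing | $K=2$ | $K=4$ | $K=10$ |
|---|---|---|---|
| None | $2^L$ | $4^L$ | $6.76^L$ |
| Default, $\gamma=0.95$ | $1.345^L$ | $1.625^L$ | $1.857^L$ |
| Best two decay rates | $1.155^L$ | $1.265^L$ | $1.348^L$ |
| Best filters | $e^{2.39L^{1/3}}$ | $e^{2.90L^{1/3}}$ | $e^{3.26L^{1/3}}$ |

## 4 Further Results

### 4.1 Small Cuts and Tuned Learning Rates

**Proposition 4.1.**

(a) Fix a regular graph in which every node has a fraction $b>0$ of its neighbors in other partitions. Let $\lambda$ be the smallest eigenvalue of its mean aggregator. All lower bounds of Sec. 3 hold on this graph with $\beta=b/(1-\lambda)\ge b/2$.

(b) Fix $F,B$ and any $\tau\ge1$ below the applicable lower bound. There is a single non-expansive instance, of possibly larger width, on which vanilla training has time constant $4$ and no scheme $(\eta,F,B)$ has time constant $\tau$.

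### 4.2 Plain GCNs with Slightly Expansive Layers

**Proposition 4.2.** For every $n\ge2$ and $L$, there are three width-one plain GCN instances with tanh activation and two partitions such that:

- at most a $1/n$ fraction of the edges is cut;
- $\|J_\ell\|\le(n+1)/(n-1)$, and vanilla training with $\eta=1$ has time constant $2$;
- any scheme with time constant $\tau$ on all three has $\tau\ge c\,(n/(n-1))^{2(L-1)}$, for an absolute $c>0$.

### 4.3 Scope of the Results

The bounds are worst-case and local, and the hard instances have zero hidden features at their minimizers. They contradict neither the theorem of Wan et al. nor their experiments with three and four layers. The advantage of our optimal filter is asymptotic.

We do not cover momentum, adaptive optimizers, nonlinear predictors, filters that vary across layers or nodes, or varying learning rates. The last restriction is necessary. Updating the unsmoothed pipeline only once every $2L-1$ iterations reproduces vanilla training, which gives time constant $O(L^2)$ but forfeits the throughput gain.

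## 5 Conclusion

Near well-conditioned zero-loss solutions of non-expansive networks, constant-step PipeGCN can be exponentially slower than vanilla training. Moving averages provably reduce the base of this exponential. Averaging over many time scales reduces the cost to $\exp(\Theta(L^{1/3}))$, and no filter in our model does better.

## Appendix A: Proofs

We first reduce local convergence to the location of poles. We then bound the amplification of a partly delayed layer and construct networks that attain the bound. This gives nearly matching sufficient and necessary conditions on the filters, from which the theorems follow.

### A.1 Notations and Linearized Dynamics

The letters $C,c$ denote positive absolute constants. Put

$$m=L-1,\qquad p(u)=\beta(1-u),\qquad \nu(p)=|p|+|1-p|,\qquad N(u)=\nu(p(u)).$$

Both $\nu$ and $N$ are $2$-Lipschitz and at least $1$, and $N(0)=N(1)=1$. We abbreviate $p_F=p(F(w))$ and $N_F=N(F(w))$, and likewise for $B$.

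Split $J_\ell=J_\ell^{in}+J_\ell^{bd}$ into its diagonal and off-diagonal blocks with respect to the partition. Define

$$J_\ell(u)=J_\ell^{in}+uJ_\ell^{bd},\qquad A(u)=\big[I_{lab}\,J_L(u)\cdots J_{\ell+1}(u)\,Q_\ell\big]_{\ell=1}^L,$$

where $I_{lab}$ selects the labeled nodes. Thus $A(1)=A$.

Linearize a scheme at its equilibrium, perturbing only the initial weights, by $\xi$. Let $\Theta(w)=\sum_t\delta\theta_tw^t$. The forward pass produces the residual $A(F)\Theta$. All feature gradients vanish at the equilibrium, so to first order the backward pass uses the Jacobians at $\theta^*$ and applies $A(B)^\top$. Hence

$$(1-w)\Theta=\xi-\eta wA(B)^\top A(F)\Theta.\tag{1}$$

Here $\top$ is the transpose without conjugation. Set $\chi(w)=(1-w)I+\eta wA(F)A(B)^\top$.

**Lemma A.1.** Let $r=1+1/\tau$.

(a) If the scheme has time constant $\tau$, then $A\Theta$ has no pole in $|w|<r$.

(b) If $F,B$ have no poles and $\chi$ is invertible in $|w|\le r$, then the scheme has time constant $\tau$.

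*Proof.* (a) Start at $\theta^*+\varepsilon\xi$, divide the convergence bound by $\varepsilon$, and let $\varepsilon\to0$ for each $t$. This gives $\|A\,\delta\theta_t\|=O(r^{-t})$.

(b) Let $\mathsf T$ be the derivative of the full update and $\mathsf D$ its buffer-to-buffer block. The network is feedforward, so $\mathsf D$ is block triangular, and its nonzero eigenvalues are reciprocals of poles of $F$ or $B$. By the Schur complement formula, (1), and Sylvester's determinant identity,

$$\det(I-w\mathsf T)=\det(I-w\mathsf D)\,(1-w)^{k}\det\chi(w),\qquad k=\dim\theta-\dim y.$$

So the eigenvalue $1$ has multiplicity $k$, and all other eigenvalues have modulus below $1/r$.

Since $\chi(1)=\eta AA^\top$ is invertible, the nearby zero-loss equilibria form a manifold of dimension $k$. Choose coordinates $(a,b)$ in which it is $\{b=0\}$. Near the equilibrium,

$$b_{t+1}=(\mathsf M+o(1))b_t,\qquad a_{t+1}-a_t=O(\|b_t\|),$$

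where $\mathsf M$ has spectral radius below $1/r$. In an adapted norm, $b_t$ contracts by $1/r$ per step, and the total movement of $a_t$ is $O(\|b_0\|)$. The run therefore stays in the neighborhood, and $y(\theta_t)=O(\|b_t\|)$. ∎

### A.2 Bounded Amplification

**Lemma A.2.** On a non-expansive instance, for every $u\in\mathbb C$,

$$\|A(u)\|\le\sqrt L\,N(u)^m,\qquad \|A(u)-A\|\le2L^{3/2}|1-u|\,N(u)^m.$$

*Proof.* Let $\Omega$ multiply partition $j$ by $e^{2\pi ij/K}$. The matrix

$$J'_\ell=\frac1{K-1}\sum_{k=1}^{K-1}\Omega^kJ_\ell\Omega^{-k}=J_\ell^{in}-\frac{J_\ell^{bd}}{K-1}$$

is a contraction, and $J_\ell(u)=(1-p)J_\ell+pJ'_\ell$ with $p=p(u)$. Thus $\|J_\ell(u)\|\le N(u)$ and $\|J_\ell(u)-J_\ell\|\le2|1-u|$. Multiply and telescope in each of the $L$ blocks of $A(u)$. ∎

**Lemma A.3.** For any $\beta\in(0,1)$, $\max_{|w|=1}N(E_\gamma(w))^2=\Psi(a)$, where $a=\beta/(1+\gamma)$.

*Proof.* The point $p(E_\gamma(w))$ traverses the circle with diameter $[0,2a]$. With $x=|p|\in[0,2a]$ we have $\operatorname{Re}p=x^2/(2a)$, so

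$$\nu(p)=x+\sqrt{1-x^2(1-a)/a}.$$

This concave function peaks at $x=a/\sqrt{1-a}$, with value $(1-a)^{-1/2}$. The peak lies in $[0,2a]$ exactly when $a\le3/4$. Otherwise the maximum is $4a-1$, at $x=2a$. ∎

We will use the following facts, the inequality being for $|w|=1$:

$$1-E_\gamma(w)=\frac{1-w}{1-\gamma w},\qquad |1-\gamma w|\ge\max\{1-\gamma,\ |1-w|/2\}.\tag{2}$$

**Lemma A.4 (Sufficient condition).** Let $F,B$ be finite convex combinations of filters $E_\gamma$ with $1/(1-\gamma)\le T$. Then $\tau(F,B)\le CL^2\,\Xi$, where

$$\Xi=\max_{|w|=1}\ (N_FN_B)^m\min\{T,\ |1-w|^{-1}\}.$$

*Proof.* Note that $\Xi\ge T\ge1$. Take $\eta=c/(L^2\Xi)$ with $c$ small, and $r=1+\eta/8$. On $|w|\le r$ we have $|1-\gamma w|\ge(1-\gamma)/2$, so the filters are analytic with derivatives at most $4T$.

For $|w|=r$ and $w'=w/r$, this bound and (2) give

$$N_F(w)\le(1+1/L)N_F(w'),\qquad |1-F(w)|\le4|1-w|\min\{T,|1-w'|^{-1}\},$$

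and likewise for $B$. By Lemma A.2,

$$\|A(F)A(B)^\top-AA^\top\|\le2L^2\big(|1-F|+|1-B|\big)(N_FN_B)^m\le CL^2\Xi\,|1-w|.$$

After division by $1-w$, the maximum principle extends the final bound to $|w|\le r$.

The normal matrix $(1-w)I+\eta wAA^\top$ has eigenvalues $d=1-(1-\eta\mu)w$ with $\mu\in[1/4,L]$. For $|w|\le r$ they satisfy $|d|\ge\eta\mu/2$, and hence $|1-w|\le|d|+\eta\mu|w|\le5|d|$. For small $c$, the matrix $\chi$ differs from this one by less than its smallest singular value. Lemma A.1(b) gives time constant $8/\eta$. ∎

### A.3 Hard Instances and Their Constraints

Call a real polynomial $e$ **realizable** if

$$e(z)=v^\top\big((1-z)U_L+zV_L\big)\cdots\big((1-z)U_2+zV_2\big)x$$

for real $4\times4$ contractions $U_\ell,V_\ell$, a unit vector $x$, and $\|v\|\le1$. Unused factors can be set to $I$. If $e$ is realizable, so is $\sqrt s\,e$ for $s\in[0,1]$.

**Lemma A.5.** For $p,q\in\mathbb C$ and $k\le m$, some polynomial realizable with $k$ factors satisfies

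$$|e(p)e(q)|\ge(\nu(p)\nu(q))^k/64.$$

For any $p'\in\mathbb C$, multiplication by $(z-p')(z-\overline{p'})/\nu(p')^2$ uses two further factors.

*Proof.* Choose $\vartheta$ with $|1-p+pe^{i\vartheta}|=\nu(p)$. Write $(1-z+ze^{i\vartheta})^k=f_1(z)+if_2(z)$ with real polynomials $f_j$. These are entries of $((1-z)I+zV)^k$, where $V$ is the plane rotation by $\vartheta$. One of them, $f$, has $|f(p)|\ge\nu(p)^k/2$. Construct $g$ in the same way for $q$.

If $|f(q)|\ge|g(q)|/2$, take $e=f$. If $|g(p)|\ge|f(p)|/2$, take $e=g$. Otherwise take $e=(f+g)/2$, realized by a direct sum. In each case $|e(p)e(q)|\ge|f(p)g(q)|/16$.

For the last claim, identify $\mathbb R^4$ with $\mathbb C^2$. Use multiplication by $U=-p'/\nu(p')$ and $V=(1-p')/\nu(p')$ in one factor, and their conjugates in the other. ∎

**Construction.** Take a graph as in Proposition 4.1(a), and set $\beta=b/(1-\lambda)\in(0,1)$. The complete graph with one node per partition gives $\beta=1-1/K$. The symmetric matrix $\Pi=(I-P)/(1-\lambda)$ has spectrum in $[0,1]$.

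Given a realizable $e$, modify its matrices in three steps.

1. Multiply $U_2,V_2$ on the right by $xx^\top$.
2. Add a reference channel: $\bar U_\ell=\operatorname{diag}(1,U_\ell)$ and $\bar V_\ell=\operatorname{diag}(1,V_\ell)$.
3. Multiply $\bar U_L,\bar V_L$ on the left by $(1,v^\top)/\sqrt2$.

Let $\sigma$ be tanh or the identity, let $X=I/\sqrt2$, and label every node $0$. At $\theta^*$ the first-layer weights are zero, and for $\ell\ge2$,

$$W_n^{(\ell)\top}=\frac{\bar U_\ell-\bar V_\ell}{1-\lambda},\qquad W_s^{(\ell)\top}=\bar U_\ell-W_n^{(\ell)\top}.$$

All hidden features and equilibrium buffers vanish. The Jacobian $J_\ell=(I-\Pi)\otimes\bar U_\ell+\Pi\otimes\bar V_\ell$ is a contraction, as one sees by diagonalizing $\Pi$. Also $Q_\ell=0$ for $\ell\ge2$, and $Q_1Q_1^\top=\frac12(I+P^2)\otimes I$. Using the reference channel for the lower bound, we get $\frac14I\preceq AA^\top\preceq I$. So the instance is non-expansive, and vanilla training with $\eta=1$ has time constant $4$.

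Let $o$ be the constant unit vector on the nodes. On vectors $o\otimes h$, the map $J_\ell(u)$ acts as $(1-p)\bar U_\ell+p\bar V_\ell$ with $p=p(u)$, and its transpose acts correspondingly. The vectors $\xi_0=Q_1^\top(o\otimes(1,0))$ and $\xi_1=Q_1^\top(o\otimes(0,x))$ therefore satisfy

$$A(u)\xi_0=\frac o{\sqrt2},\qquad A(u)\xi_1=\frac{e(p)\,o}{\sqrt2},\qquad A(u)^\top o=\frac{\xi_0+e(p)\xi_1}{\sqrt2}.$$

Write $e_F=e(p_F)$, $e_B=e(p_B)$ and $D=1-w+\eta w/2$. Solving (1) with $\xi=\sqrt2\,\xi_0$ gives $A\Theta=Y_e\,o$, where

$$(1-w)Y_e=1-\frac{\eta w\,\big(1+e(0)e_B\big)}{2D\,(1+\varphi_e)},\qquad \varphi_e=\frac{\eta w\,e_Fe_B}{2D}.\tag{3}$$

In particular $Y_0=1/D$. Say that a scheme **passes at radius $r$** if no $Y_e$ has a pole in $|w|<r$. By Lemma A.1(a), time constant $\tau$ on all hard instances implies passing at radius $1+1/\tau$.

**Lemma A.6.** Suppose a scheme passes at radius $r\ge1$. Then $\eta\le4$, and $\eta\ge1/\tau$ if $r=1+1/\tau$. In $|w|<r$, the functions $F,B,\varphi_e$ are analytic, and every $\varphi_e$ omits $(-\infty,-1]$.

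*Proof.* From $Y_0=1/D$ we get $|1-\eta/2|\le1/r$, which gives the claims on $\eta$.

Suppose $\varphi_e$ takes a value in $(-\infty,-1]\cup\{\infty\}$. Since $\varphi_e(0)=0$, it is nonconstant and hence open. So for infinitely many $s\in(0,1)$ there is a point $w_s\ne0$ in the disc, not a pole of $F$ or $B$, with $\varphi_e(w_s)=-1/s$.

Applying (3) to $\sqrt s\,e$ forces $e(0)e_B(w_s)=-1/s$. Thus $e(0)\ne0$, and the rational functions $\varphi_e$ and $e(0)e_B$ coincide. Cancelling $e_B$ and setting $w=0$ gives $e(0)=0$, a contradiction.

Finally, a pole of $F$ or $B$ would be a pole of $\varphi_e$ for $e(z)=z$ or for $e(z)=1-z$. ∎

The scaled Koebe map $4z/(1-z)^2$ sends the unit disc conformally onto $\mathbb C\setminus(-\infty,-1]$. Schwarz's lemma therefore gives, for $\varrho<1$,

$$\varphi_e(w')=0,\quad |w-w'|\le\varrho\,(r-|w'|)\quad\Longrightarrow\quad|\varphi_e(w)|\le\frac{4\varrho}{(1-\varrho)^2}.\tag{4}$$

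The next lemma spends two layers to place the zero $w'$ wherever it is needed.

**Lemma A.7 (Necessary condition).** Suppose a scheme passes at radius $r=1+1/\tau$, where $1\le\tau\le e^L$. Then for $1\le|w|\le1+1/(2\tau)$,

$$(N_FN_B)^{L-3}\le CL^8\,(1+\tau|1-w|).$$

*Proof.* Let $h=\min\{1/2,|1-w|\}$. Join $1$ to $w$ by moving radially to radius $1-h$, then along the shorter circular arc, then radially outward. Every point $w_*$ of this path satisfies

$$|w_*|\ge1/2,\qquad 1+\tau|1-w_*|\le C(1+\tau|1-w|).$$

The path has length $O(\log 2\tau)=O(L)$ in the metric $|dw|/(r-|w|)$. Cut it into $n\le CL$ pieces so that any two points $w_*,w'$ of one piece satisfy $|w_*-w'|\le(r-|w'|)/2$. Put $\Lambda=\log(N_FN_B)$ and $\kappa=1/(2nL)$.

*Claim.* If $\Lambda$ differs from $\Lambda(w_*)$ by at least $2\kappa$ somewhere on a piece containing $w_*$, then

$$e^{(L-3)\Lambda(w_*)}\le M:=C\kappa^{-4}(1+\tau|1-w|).$$

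By symmetry, assume that $\log N_F$ changes by at least $\kappa$. Let $p=p_F(w_*)$, $q=p_B(w_*)$ and $d=\kappa\nu(p)/32$. Since $\nu$ is $2$-Lipschitz, $|p_F-p|$ takes every value in $[0,8d]$ on the piece. The values within $d$ of one of

$$0,\quad|\bar p-p|,\quad|q-p|,\quad|\bar q-p|$$

cover length at most $7d$. Hence the piece contains a point $w'$ such that $p'=p_F(w')$ is at distance at least $d$ from $p,\bar p,q,\bar q$, and $\nu(p')\le\nu(p)+16d\le2\nu(p)$.

Lemma A.5 with $k=L-3$ gives a realizable $e$ with $e(p')=0$ and

$$|e(p)e(q)|\ge(\kappa/64)^4\,e^{(L-3)\Lambda(w_*)}/64.$$

By (4), $|\varphi_e(w_*)|\le8$. Since $\eta\ge1/\tau$ and $|w_*|\ge1/2$, this implies $|e(p)e(q)|\le32(1+\tau|1-w_*|)$. The claim follows.

Let $w_0=1,\dots,w_n=w$ be the endpoints of the pieces. Take the last $j$ with $e^{(L-3)\Lambda(w_j)}\le M$, which exists because $\Lambda(1)=0$. For every $i>j$, the claim at $w_i$ gives $|\Lambda(w_i)-\Lambda(w_{i-1})|<2\kappa$. Therefore $\Lambda(w)\le\Lambda(w_j)+1/L$. Since $\kappa^{-4}\le CL^8$, the lemma follows. ∎

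### A.4 Proofs of the Main Theorems

**Proof of Theorem 3.1.** The upper bound follows from Lemmas A.3 and A.4.

For the lower bound, suppose the scheme passes at radius $1$. Let $w_*$ attain the maximum in Lemma A.3, and take $w=(1-1/L)w_*$. Then

$$N_F(w)\ge\max\Big\{1,\ \sqrt\psi-\frac2{(1-\gamma)L}\Big\}.$$

Lemma A.5 gives an $e$ with $|e_Fe_B|\ge c_\gamma\psi^L$ at $w$. By (4) with $w'=0$, we have $|\varphi_e(w)|\le4L^2$. Since $|D|\le2$,

$$\eta\le C_\gamma L^2\psi^{-L}.\tag{5}$$

Lemma A.6 gives $\tau\ge1/\eta$. ∎

**Proof of Corollary 3.2.** Linearize the assumed bound for each $T$ along $\xi=\sqrt2\xi_0$. Since $\|A\xi\|=1$ and $AA^\top\succeq I/4$, the squared coefficients of every $Y_e$ sum to at most $2M$. So the scheme passes at radius $1$, and (5) holds. For $e=0$, that sum is $\sum_t(1-\eta/2)^{2t}\ge1/\eta$. ∎

**Proof of Theorem 3.3.** Let $\psi_0=\Psi(\beta/2)=2/(2-\beta)<2$. For every $\gamma$, Lemma A.3 gives a point on the unit circle with $N(E_\gamma)^2\ge\psi_0$. We may assume $\tau\le e^L$ and apply Lemma A.7 there. For a common rate this gives $\tau\ge cL^{-8}\psi_0^L$. For arbitrary rates, $N_B\ge1$ gives $\tau\ge cL^{-8}\psi_0^{L/2}$.

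For the upper bounds take $\gamma=1-1/L$ and $\gamma'=1-L^{-3}$. Both filters have $N^2\le\psi_0(1+C/L)$ on the unit circle. Lemma A.4 then gives $\tau(E_\gamma,E_\gamma)\le CL^3\psi_0^L$.

By (2), $|E_{\gamma'}|\le2/L$ when $|1-w|\ge L^{-2}$, and $|1-E_\gamma|\le1/L$ otherwise. So at every point of the circle, one of the two filters has $N\le1+4/L$. Lemma A.4 gives $\tau(E_\gamma,E_{\gamma'})\le CL^5\psi_0^{L/2}$. ∎

**Proof of Theorem 3.4, lower bound.** Fix $a>0$. Suppose that for infinitely many $L$, some scheme passes at radius $1+1/\tau$ with $\tau=\exp(aL^{1/3})$. We show that $a^{3/2}\ge3\pi\zeta_0/2$.

Let $r_1=1+1/(2\tau)$. The map $z=\log\frac{r_1+w}{r_1-w}$ sends $|w|<r_1$ onto the strip $|\operatorname{Im}z|<\pi/2$. It sends $0$ to $0$, and $1$ to

$$R=\log(1+4\tau)=aL^{1/3}+O(1).$$

We regard $p_F,p_B$ as functions of $z$. Since $|1-w|\le1/(2\tau)+4e^{-\operatorname{Re}z}$, Lemma A.7 gives on the boundary of the strip

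$$\log N_F+\log N_B\le\frac{(R-\operatorname{Re}z)_++C\log L}{L-3}.\tag{6}$$

We use two standard formulas from potential theory (Ransford, 1995). First, with $\omega$ the arcsine law on $[0,1]$, the Green function of the complement of that interval is

$$g(p):=\operatorname{arccosh}\nu(p)=\log4+\int\log|p-s|\,d\omega(s)\ge0.$$

Second, the Green function of the strip between real points is $G(x,x')=\log\coth(|x-x'|/2)$. Its integral over $x\in\mathbb R$ is $\pi^2/2$.

Let $\mathbb E_x$ denote the boundary average under harmonic measure from a real point $x$. The function $p_F$ is real on the real axis, with $p_F(0)=\beta$ and $p_F(R)=0$. For $s\in(0,\beta)$, let $x_s$ be its first $s$-point in $(0,R)$. The Poisson–Jensen formula gives

$$\mathbb E_x\log|p_F-s|\ge\log|p_F(x)-s|+G(x,x_s).$$

For the remaining $s$, the same inequality holds without $G$. Integrating against $\omega$ and using $g\ge0$,

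$$\mathbb E_x\,g(p_F)\ge\int_0^\beta G(x,x_s)\,d\omega(s).$$

The same argument applies to $B$. Put $h(x)=\frac12\mathbb E_x[g(p_F)+g(p_B)]$ and $\mathcal I=[-\sqrt R,R+\sqrt R]$. Since $\omega([0,\beta])=2\zeta_0/\pi$,

$$\int_{\mathcal I}h(x)\,dx\ge\pi\zeta_0-o(1).\tag{7}$$

On the other hand, $\log\cosh$ is convex, and $\mathbb E_x|\operatorname{Re}z-x|$ is an absolute constant. Jensen's inequality and (6) give

$$\log\cosh h(x)\le\frac{(R-x)_++C\log L}{2(L-3)}.$$

The right side tends to zero uniformly on $\mathcal I$. Hence

$$\int_{\mathcal I}h(x)\,dx\le(1+o(1))\int_{\mathcal I}\sqrt{\frac{(R-x)_++C\log L}{L}}\,dx=\tfrac23a^{3/2}+o(1).$$

Comparison with (7) proves the bound. ∎

**Proof of Theorem 3.4, upper bound.** Implied constants may now depend on $K$. Let $R=(3\pi\zeta_0/2)^{2/3}L^{1/3}$. On $[0,R]$ define

$$\zeta(y)=\zeta_0(1-y/R)^{3/2},\qquad S(y)=\sin^2\zeta(y),\qquad f(y)=-S'(y).$$

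Then $f\ge0$, $\int_0^Rf=\beta$, and

$$\frac{\pi^2}{4}\,\frac{f(y)^2}{S(y)(1-S(y))}=\pi^2\zeta'(y)^2=\frac{R-y}{L}.\tag{8}$$

Let $\tilde y$ be $y$ rounded down to a multiple of $1/L$. The filter is

$$F=B=\frac1\beta\int_0^RE_{\gamma(y)}\,f(y)\,dy,\qquad \gamma(y)=1-L^{-2}e^{-\tilde y}.$$

It mixes $O(L^{4/3})$ moving averages. We apply Lemma A.4 with $T=L^2e^R$.

Let $|w|=1$. If $|1-w|\ge1/L$, then $|F|\le2/L$ by (2), so the contribution to $\Xi$ is $O(L)$. At $w=1$ the contribution is $T$.

At the remaining points write $|1-w|=L^{-2}e^{-x}$. We have $E_\gamma=1/(1+Z)$ with $Z=(w^{-1}-1)/(1-\gamma)$, and $\arg Z=\pm\pi/2+O(1/L)$. The derivative of $1/(1+Z)$ with respect to $\log Z$ is bounded on $|\arg Z|\le3\pi/4$. Thus $p_F$ is within $O(1/L)$ of $p=p_1\pm ip_2$, where

$$p_1=\int_0^R\frac{f(y)\,dy}{1+e^{2(x-y)}},\qquad p_2=\int_0^R\frac{f(y)\,dy}{2\cosh(x-y)}.$$

We claim that, uniformly in $x$,

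$$\nu(p)^2\le1+\frac{(R-x_+)_++o(R)}{L}.\tag{9}$$

*Case $x\ge R-R^{1/4}$.* We have $f(y)=O((R-y)^2/R^3)$, and the kernel defining $p$ has modulus at most $\min\{1,e^{y-x}\}$. Hence $|p|=O(R^{-9/4})=o(R/L)$. Now (9) follows from $\nu(p)\le1+2|p|$.

*Case $x<R-R^{1/4}$.* Since $\zeta_0<\pi/2$, both $f(x_+)$ and $S(x_+)$ are $\Omega(R^{-3})$, and the logarithmic derivatives of $f$ and $S$ are $O(1/(R-y))$. So on the part of $[0,R]$ with $|y-x|\le\log^2R$, both functions equal their values at $x_+$ up to a factor $1+o(1)$. Outside this window, the two kernels are within $e^{-\log^2R}$ of $\mathbf 1_{y>x}$ and of $0$, respectively. As $\int_{\mathbb R}dy/(2\cosh y)=\pi/2$,

$$p_1=(1+o(1))S(x_+),\qquad p_2\le(\pi/2+o(1))f(x_+).$$

By Cauchy–Schwarz,

$$\nu(p)^2\le\frac{|p|^2}{p_1}+\frac{|1-p|^2}{1-p_1}=1+\frac{p_2^2}{p_1(1-p_1)}.$$

Since $1-S\ge1-\beta>0$, identity (8) gives (9).

It follows that $N_F^{2m}\le\exp((R-x_+)_++o(R))$. Also $\min\{T,|1-w|^{-1}\}=L^2e^{\min\{R,x\}}$. Their product is at most $e^{R+o(R)}$, and Lemma A.4 completes the proof. ∎

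### A.5 Proofs for Section 4

**Proof of Proposition 4.1.** (a) The construction in Sec. A.3 was made for these graphs, and the lower-bound proofs use only $0<\beta<1$.

(b) Those proofs show that for every $\eta$, some $Y_e$ has a pole in $|w|<1+1/\tau$. Outside $\eta\in[1/\tau,4]$, the choice $e=0$ works. A pole persists under small changes of $\eta$, because a nonzero Laurent coefficient, written as a contour integral, varies continuously. By compactness, finitely many polynomials $e$ cover all learning rates.

Place the corresponding networks side by side, with block-diagonal weights and separate outputs. The linearized dynamics decouple, the instance is non-expansive, and $\frac14I\preceq AA^\top\preceq I$. Lemma A.1(a) excludes time constant $\tau$ for every $\eta$. ∎

**Proof of Proposition 4.2.** Join two $n$-cliques by a perfect matching, and let each clique be a partition. Let $P$ be the adjacency matrix with self-loops, divided by $n+1$. The vector $s$ equal to $+1$ on one clique and $-1$ on the other satisfies

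$$(P_{in}+uP_{bd})\,s=\frac{n-u}{n+1}\,s.$$

Set the first weight to $0$ and all others to $(n+1)/(n-1)$. Label one node of the first clique with $0$, and choose $X$ with $PX=\sqrt\mu\,s$. The only nonzero entry of $A(u)$ is $\sqrt\mu\,q(u)^m$, where $q(u)=(n-u)/(n-1)$. The first two instances take $\mu=1$ and $\mu=1/2$.

For the third instance, delete the matching, renormalize $P$, and use $X=s$ and upper weights $1$. This gives $q\equiv1$ and $\mu=1$. In all three cases $AA^\top=\mu$, which proves the claim about vanilla training.

By (1), for a suitable $\xi$,

$$A\Theta=\frac1{1-w+\eta\mu w\,q(F)^mq(B)^m}.$$

Apply Lemma A.1(a). The third instance forces $\eta\ge1/(\tau+1)$. The first two force

$$\varphi(w)=\frac{\eta w\,q(F)^mq(B)^m}{1-w}$$

to omit $-1$ and $-2$ in the open unit disc, where it is analytic and vanishes at $0$. By Landau's theorem, every such function has $|\varphi'(0)|\le C$. Since $F(0)=B(0)=0$, we have $\varphi'(0)=\eta\,(n/(n-1))^{2m}$, and the bound on $\tau$ follows. ∎
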